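# Worst-Case Corners of Control-Lyapunov Functions for Switching Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many smooth pieces of a control-Lyapunov function (CLF) are forced to meet at one nonzero state. We determine the worst case, up to an additive constant, over stabilizable switched systems in $\mathbb R^n$ with finitely many smooth subsystems. For switched linear systems the answer is $\sqrt{2n}$. Every such system has a CLF that is the pointwise minimum of fewer than $\sqrt{2n}+5/2$ homogeneous functions, each smooth away from the origin. For some such system, every locally Lipschitz CLF has a point with more than $\sqrt{2n}-5/2$ limiting gradients. For switched nonlinear systems, with pieces counted locally, the answer lies between $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor+4$.

## 1. Introduction

Lu and Zhang [1] design stabilizing switching laws from piecewise smooth control-Lyapunov functions (PSCLFs). Much of their analysis concerns the set $J(x)$ of pieces that meet at a state $x$, since these pieces govern sliding along the nonsmooth surface. In their worked examples at most two pieces meet away from the origin, whereas $n+1$ pieces in general position can meet in $\mathbb R^n$. We ask how far such corners can be simplified by choosing a better CLF.

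Existing converse theorems do not answer this question. A stabilizable switched linear system (SLS) has a CLF that is a minimum of finitely many quadratic forms [2], a class used for design in [3]. Rifford proved that asymptotically controllable systems have semiconcave CLFs [4], and that for driftless systems the singular set can be stratified [5]. Goebel, Prieur and Teel [6] assemble CLFs from smooth patches. None of these works seeks the least number of pieces at a corner.

The known negative results concern other properties. Brockett-type conditions exclude smooth CLFs [7,8], and a stabilizable SLS may have no convex CLF [9]. Baryshnikov [10] bounds the topological complexity of the discontinuity set of a feedback in terms of the state space and the target. Under arbitrary switching, no fixed number of polynomial pieces of fixed degree suffices [11,12], but there a smooth Lyapunov function always exists. We know of no earlier result that forces corners of growing order in every CLF of an SLS, or that improves on the general-position count for all stabilizable systems.

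This paper gives matching bounds for stabilizable systems with finitely many smooth subsystems. The worst unavoidable corner has order $\sqrt{2n}+O(1)$ for SLSs (Theorem 3) and $n/2+O(1)$ for nonlinear systems (Theorem 4). The lower bounds hold for all CLFs that are locally Lipschitz away from the origin. In the linear case, the upper bound also controls the total number of pieces.

Several classical ideas enter the proofs. Tilting the pieces to make their interfaces transverse to a vector field is in the spirit of Thurston's jiggling lemma [13]. The square root comes from an eigenvalue version of Flanders' argument on spaces of matrices of bounded rank [14]. The lower bounds combine the power sums of the moment problem with the Euler class argument familiar from Borsuk–Ulam theorems for circle actions.

Section 2 motivates and states the problem. Section 3 proves a reduction theorem and an obstruction theorem. Section 4 applies them to linear and nonlinear systems.

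**Notations:** Smooth means $C^\infty$. We write $\mathbb N_m=\{1,\dots,m\}$, $e_j$ for the standard basis vectors, and $p\cdot v$ for the pairing of a covector with a vector. We fix a smooth function $\phi:\mathbb R\to\mathbb R_+$ that is positive exactly on $(0,\infty)$.

## 2. Problem Formulation

Consider the switched system

$$\dot x(t)=f_{\sigma(t)}(x(t)),\qquad \sigma(t)\in\mathcal Q=\{1,\dots,M\},\tag{1}$$

where the $f_i$ are smooth vector fields on $\mathbb R^n$ with $f_i(0)=0$. It is an SLS if $f_i(x)=A_ix$.

**Definition 1 (Stabilizability).** System (1) is *stabilizable* if every state can be steered asymptotically to the origin by a measurable switching signal and if, for each $\epsilon>0$, this can be done inside the $\epsilon$-ball from all sufficiently small states.

**Definition 2 (CLF).** A *CLF* is a continuous positive definite function $V$ with bounded sublevel sets that is locally Lipschitz on $\mathbb R^n\setminus\{0\}$ and satisfies

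$$\min_{i\in\mathcal Q}DV(x;f_i(x))\le -W(x),\qquad x\ne0,\tag{2}$$

for some continuous positive definite $W$. Here $DV$ is the lower Dini directional derivative. As in [1], a *pointwise minimum CLF* (PMCLF) is a CLF that is the minimum of finitely many nonnegative $C^1$ functions.

**Definition 3 (Corner Order).** The *order* of $V$ at $x\neq0$ is the number of distinct limits of $\nabla V(z)$ along sequences of differentiability points $z\to x$. The order of $V$ is the supremum of these numbers.

If $V$ is the minimum of $m$ smooth functions near $x$, then its order at $x$ is at most $m$. Indeed, wherever $V$ is differentiable, its gradient is that of a minimizing piece.

Our linear examples share one device. Split the state as $x=(z,y)$, and call the fields $\pm y_je_l$, for all $j$ and all $l\in\mathbb N_n$, the *steering subsystems*. If $y_j\ne0$, they can set the other coordinates to zero one at a time and then contract $y_j$, without increasing $\|x\|$. An SLS containing them is therefore stabilizable provided that, at each nonzero state with $y=0$, some subsystem has $\dot y\ne0$.

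**Example 1 (An Unavoidable Corner).** Let $z,y\in\mathbb R^3$, and take the steering subsystems together with $\pm(0,e_j\times z)$. This SLS is stabilizable. At $(z,0)$ with $\|z\|=1$, the velocities span $\{0\}\times z^\perp$. If $V$ were a $C^1$ CLF, the projection of $\partial V/\partial y$ onto $z^\perp$ would be a nowhere vanishing tangent field on $S^2$, which is impossible.

**Example 2 (The Cost of Even Pieces).** Let $z\in\mathbb R^{n-1}$ and $y\in\mathbb R$, and take the steering subsystems together with $\pm(0,z_j)$. The single function $(\|x\|+y/2)^2$ is a CLF, since its gradient is nonzero for $x\neq0$ and its $y$-derivative is nonzero when $y=0\ne z$. However, a PMCLF with even pieces $V_j(-x)=V_j(x)$, such as quadratic forms, needs at least $n-1$ of them. With fewer, the odd map $z\mapsto(\partial_yV_j(z,0))_j$ vanishes somewhere on $S^{n-2}$ by the Borsuk–Ulam theorem, and (2) fails there.

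Thus some complexity is forced by the system, while some comes only from the form of the pieces. We wish to measure the first kind.

**Problem 1 (Corner Problem).** For a stabilizable system, let $\kappa$ be the least order of its CLFs. Find the suprema $\kappa_{\rm lin}(n)$ and $\kappa_{\rm nl}(n)$ of $\kappa$ over stabilizable SLSs and over all stabilizable systems (1) in $\mathbb R^n$, with $M$ arbitrary.

## 3. A Corner Reduction Framework

This section shows that corners can be reduced when a few combinations of the subsystems have no common zero. It then gives an obstruction to further reduction.

### 3.1 Valid Families

To cover both applications, let $X$ be a manifold with smooth vector fields $f_i$ and smooth functions $c_i$, $i\in\mathcal Q$. The set of *decreasing covectors* is

$$\mathcal G=\{(x,p)\in T^*X:\ \min_i\,[c_i(x)+p\cdot f_i(x)]<0\}.$$

It is open, and its complement in each fiber is convex.

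**Definition 4 (Selection).** A *selection* on an open subset of $X$ is a smooth map $\alpha$ into $\mathbb R_+^M$. We denote it by its vector field $g=\sum_i\alpha_if_i$, and we set

$$\mathcal G_g=\Big\{(x,p):\ \sum_i\alpha_i(x)[c_i(x)+p\cdot f_i(x)]<0\Big\}.$$

A *$\gamma$-valued selection* is a local diffeomorphism $\pi:\tilde X\to X$ with at most $\gamma$ points in each fiber, together with a smooth map $\alpha:\tilde X\to\mathbb R^M_+$. It is *nonzero over* $x$ if $\sum_i\alpha_i(\tilde x)f_i(x)\ne0$ for some $\tilde x\in\pi^{-1}(x)$.

The set $\mathcal G_g$ is an open subset of $\mathcal G$ with convex fibers. Any $\gamma$ selections on $X$ form a $\gamma$-valued selection with $\tilde X=X\times\mathbb N_\gamma$.

**Definition 5 (Valid Family).** A *family* is a collection of smooth functions $a$ on $X$, together with a smooth *ceiling* $\Lambda$, such that the sets $\{a\le\Lambda+1\}$ are locally finite and the *envelope* $u=\min a$ satisfies $u<\Lambda-1$. A member is *active* where it equals $u$. Each member carries a *label*, which is an open subset of $T^*X$. The family is *valid* if the differential of each member lies in its label wherever that member is active.

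A member is *confined* to an open set $B$ if $\{a\le\Lambda+1\}$ is a compact subset of $B$. If its active set is a compact subset of $B$, we can confine it by adding a nonnegative function that vanishes near the active set. This changes neither the envelope nor validity. Three further operations will be used.

*Perturbation.* Suppose that a valid family is modified so that, as a parameter $h\to0$, the envelopes converge uniformly to $u$ and equal $u$ outside a fixed compact set. If an unmodified member is active at points $x_h\to x$, then it was active at $x$. Since labels are open, unmodified members remain valid for small $h$. They also remain inactive on any given compact set on which they were inactive.

*Discretization.* Suppose that a valid collection contains a $C^1$-compact set of functions with a common label, all equal to $\Lambda+2$ outside one compact set. This set can be replaced by a sufficiently dense finite subset, whose members can then be slightly perturbed in $C^1$ on that compact set. The envelope changes arbitrarily little. Validity persists because a limit of pairs (function, active point) is again such a pair.

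*Regularized minimum* (cf. [15, Lemma I.5.18]). Let $\xi_j$ be independent random variables with smooth densities supported in $[-\eta_j,\eta_j]$. Then $\mathbb E\min_j(a_j+\xi_j)$ is smooth. The term $a_j$ can be omitted wherever $a_j-\eta_j>a_k+\eta_k$ for some $k$. The differential is a convex combination of the differentials of the remaining terms, and the value differs from $\min_ja_j$ by at most the largest of their $\eta_j$.

When $X$ is not compact, each small parameter below will affect only a compact set, and these sets will be locally finite. Each parameter is then subject to finitely many smallness conditions, so it suffices to argue on compact sets.

### 3.2 Merging Construction

Rounding the corner of $\min(a,b)$ may create covectors that are not decreasing. The next lemma covers the points where this happens by a new piece that decreases along a prescribed selection.

**Lemma 1 (Merging).** *Let $a,b$ be members of a valid family with the same label $\mathcal H$, with $a$ confined to $X$. Put $t=a-b$. Let $E$ be the set where both are active and the segment $[da,db]$ is not contained in $\mathcal H$. Suppose that $g$ is a selection on an open set $B\supset E$ and that, on $E$,*

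$$dt\cdot g>0,\qquad db+\theta\,dt\in\mathcal H\quad\text{for all }\theta\le0.\tag{3}$$

*Then, for all small $h>0$, the pair $a,b$ can be replaced by a member $w$ with label $\mathcal H$ and a member $G$ with label $\mathcal G_g$, confined to $B$, so that:*

1. *the family is valid, and its envelope changes by at most $3h$ and only on $\{a\le\Lambda+1\}$;*
2. *$|w-\min(a,b)|\le3h$, and $w=\min(a,b)$ where $|t|\ge3h$;*
3. *$dw=db+\theta\,dt+O(h)$ uniformly, for a function $\theta\le1$.*

**Proof.** The set $E$ is compact. Choose $L\ge1$ so that $db-L\,dt\in\mathcal G_g$ on $E$, and put $\delta=1/(3L)$. Choose smooth functions on $\mathbb R$ as follows.

- $\Psi_0$ is concave and equals $\min(s,0)$ for $|s|\ge1$.
- $\Psi_1(s)=s$ for $s\le2$, and $0\le\Psi_1'\le1$ on $[2,2+\delta]$. Moreover $\Psi_1'\le0$ on $[2+\delta,\infty)$, and $\Psi_1=0$ on $[2+2\delta,\infty)$.
- $\Gamma>0$, and $\Gamma(s)=1-L(s-2)$ on $[0,2+2\delta]$.

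Let $L'=\max|\Psi_1'|$. Let $R\subset B$ be the set where $db-L\,dt\in\mathcal G_g$ and $db+\theta\,dt\in\mathcal H$ for all $\theta\in[-L',0]$. It is an open neighborhood of $E$. Take a smooth $\rho:X\to[0,1]$, compactly supported in $R$ and equal to $1$ near $E$. Define

$$w=b+h\big[(1-\rho)\Psi_0(t/h)+\rho\,\Psi_1(t/h)\big],\qquad G=b+h\,\Gamma(t/h).$$

Statements 2 and 3 hold, with

$$\theta=(1-\rho)\Psi_0'(t/h)+\rho\,\Psi_1'(t/h)\in[-L',1].$$

Since $G>b$, the envelope changes by at most $3h$. Where $a>\Lambda+1$, either $w=b$ or both $w$ and $b$ exceed $\Lambda-1$, so the envelope is unchanged there. The other members remain valid by perturbation.

If $G$ is active at a point, then $G\le w$, so the bracket defining $w$ is positive. This forces $\rho>0$ and $0<t/h<2+2\delta$. Hence $dG=db-L\,dt\in\mathcal G_g$. The active set of $G$ lies in $\operatorname{supp}\rho$, so $G$ can afterwards be confined to $B$.

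It remains to check $w$. Suppose that, along a sequence $h\to0$, it is active at $x_h$ with $dw(x_h)\notin\mathcal H$. These points lie in $\{a\le\Lambda+1\}$, so we may assume that $x_h\to x$ and $\theta(x_h)\to\theta_*$. Then $\min(a,b)=u$ at $x$. If $t(x)\ne0$, then near $x$ the function $w$ coincides with whichever of $a,b$ is active at $x$, a contradiction. So both are active at $x$, and $db+\theta_*dt\notin\mathcal H$ there.

Validity excludes $\theta_*\in\{0,1\}$. If $\theta_*<0$, then $x\in\operatorname{supp}\rho\subset R$, which is also impossible. Thus $0<\theta_*<1$ and $x\in E$. Now $\rho=1$ near $x$, so $t(x_h)/h\in[2,2+\delta]$ for small $h$. On this interval $\Gamma\le1<\Psi_1$. Hence $G(x_h)<w(x_h)$, contradicting the activity of $w$. ∎

The transversality in (3) need not hold for a given pair. We obtain it by first splitting the pair into many ordered pieces. A *flow box* for $g$ is a relatively compact coordinate domain in which $g=\partial/\partial x_1$.

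**Lemma 2 (Absorption).** *Let $w,a$ be members of a valid family with label $\mathcal G$, and let $a$ be confined to a flow box $B$ for a selection $g$. Then $w,a$ can be replaced, preserving validity, by one member $w'$ with label $\mathcal G$ and finitely many members with label $\mathcal G_g$ confined to $B$. The envelope changes arbitrarily little. Outside a compact subset of $B$, the envelope is unchanged and $w'=w$.*

**Proof.** If $a$ is never active, discard it. Otherwise choose a compact $Q_0\subset B$ whose interior contains the active set of $a$. Choose a smooth $\beta\ge0$ that is positive on $Q_0$ and has compact support $Q_1\subset B$. Let $\chi:X\to[0,1]$ be smooth, compactly supported in $B$, and equal to $1$ near $Q_1$.

For $v\in\{w,a\}$ and each $z\in Q_1$ at which $v$ is active, set

$$P_{z,v}(x)=\chi(x)\big[v(z)+dv(z)\cdot(x-z)+C\|x-z\|^2\big]+(1-\chi(x))(\Lambda(x)+2).\tag{4}$$

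Take $C$ so large that every bracket is at least $v(x)+\|x-z\|^2$ on $\operatorname{supp}\chi$. Then $P_{z,v}\ge u$, with equality only at $z$. Replacing $w,a$ by $w_+=w+\beta$ and all the $P_{z,v}$ leaves the envelope unchanged.

Using small balls centered at $dw(x)$, choose an open set $\mathcal C\subset\mathcal G$ with convex, possibly empty, fibers that contains $dw(x)$ wherever $w$ is active. Give the new members the label

$$\mathcal H=\mathcal C\cup\mathcal G|_{\operatorname{int}Q_0}.$$

They are valid. For the $P_{z,v}$ this is immediate. Where $w_+$ is active we have $\beta=0$, and hence $d\beta=0$.

Discretize the $P_{z,v}$ to obtain $P_1,\dots,P_N$. On $Q_0$ we have $dP_k\cdot g=2Cx_1+q_k$ for constants $q_k$. After adding small multiples of $\chi x_1$ and reordering, we may assume that $q_1<\dots<q_N$.

Put $b_1=P_1$. Suppose that $b_{k-1}$ has label $\mathcal H$ and that

$$db_{k-1}\cdot g<dP_k\cdot g\quad\text{on }Q_0.\tag{5}$$

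We apply Lemma 1 to the pair $P_k,b_{k-1}$. Outside $\operatorname{int}Q_0$ the fibers of $\mathcal H$ are convex, so $E\subset\operatorname{int}Q_0$. At a point of $E$, the complement of the fiber of $\mathcal H$ is convex. It meets the segment $[dP_k,db_{k-1}]$ but does not contain $db_{k-1}$, so it misses the ray beyond $db_{k-1}$. Together with (5), this proves (3). Call the resulting member with label $\mathcal H$ $b_k$. Statement 3 of Lemma 1 gives $db_k\cdot g\le dP_k\cdot g+O(h)$ on $Q_0$, so (5) holds at the next step when $h$ is small.

Make all these changes so small that $w_+$ stays inactive on $Q_0$ and $b_N$ is confined to $B$. Raise $b_N$ away from its active set so that $b_N>w_++1$ outside a compact subset of $B$. For the pair $b_N,w_+$ the set $E$ is empty, and a last application of Lemma 1 produces $w'$. Finally, enlarge its label from $\mathcal H$ to $\mathcal G$. ∎

### 3.3 Reduction and Obstruction Theorems

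**Theorem 1 (Reduction Theorem).** *Let $\{u_j\}$ be a valid family with envelope $u$, whose members have label $\mathcal G$ and are confined to $X$. Let $\Sigma$ be the set where the convex hull of the active differentials is not contained in $\mathcal G$. Suppose that some $\gamma$-valued selection is nonzero over every point of $\Sigma$.*

*Then, for every continuous $\epsilon:X\to(0,\infty)$, there is a function $u'$ with $|u'-u|<\epsilon$ that is locally the minimum of at most $\gamma+1$ smooth functions, each having its differential in $\mathcal G$ wherever it equals $u'$. If $\tilde X=X\times\mathbb N_\gamma$, these functions are globally defined.*

**Proof.** All changes of the envelope will be taken small enough that their sum is less than $\min(\epsilon,\Lambda-1-u)$.

*Step 1: localization.* The set $\Sigma$ is closed. Cover it by a locally finite collection of open sets $B_l$ with local sections $\iota_l:B_l\to\tilde X$, such that $B_l$ is a flow box for the selection $g_l$ with weights $\alpha\circ\iota_l$. Choose compact sets $Z_l\subset B_l$ whose interiors cover $\Sigma$.

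Choose smooth functions $\beta_l\ge0$ that vanish exactly on $Z_l$ and satisfy $u+\beta_l>\Lambda+1$ outside a compact subset of $B_l$. Choose a smooth $\beta_0\ge0$ that is positive exactly on $\bigcup_l\operatorname{int}Z_l$. Let $\tilde u$ be a regularized minimum of the $u_j$. Form the family consisting of

$$w=\tilde u+\beta_0\qquad\text{and}\qquad u_j+\beta_l\quad(u_j\text{ active somewhere on }Z_l),$$

all with label $\mathcal G$.

As the regularization parameters tend to zero, its envelope tends to $u$ locally uniformly. At a limit of active points of $u_j+\beta_l$, the function $u_j$ is active and $\beta_l=0$, so $d\beta_l=0$. At a limit of active points of $w$ we have $\beta_0=0$. Such a point lies outside $\Sigma$, and $dw$ accumulates in the convex hull of its active differentials. The new family is therefore valid for sufficiently fine regularization.

*Step 2: absorption.* Absorb the members $u_j+\beta_l$ into $w$ one at a time by Lemma 2. Each compact set is affected by finitely many steps. We obtain a valid family, with envelope $\hat u$, consisting of one member $w$ with label $\mathcal G$ and members $a_k$ with labels $\mathcal G_{g_{l(k)}}$, confined to $B_{l(k)}$.

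*Step 3: merging on $\tilde X$.* Let $\tilde a_k$ equal $a_k\circ\pi$ on $\iota_{l(k)}(B_{l(k)})$ and $+\infty$ elsewhere. Let $G$ be the regularized minimum of $\Lambda\circ\pi$, with parameter $1/4$, and the $\tilde a_k$, with parameters $\eta_k<1/4$. The term $\tilde a_k$ can be omitted outside the compact set $\iota_{l(k)}(\{a_k\le\Lambda+1\})$, so $G$ is smooth on $\tilde X$. Define

$$u'(x)=\min\Big\{w(x),\ \min_{\tilde x\in\pi^{-1}(x)}G(\tilde x)\Big\}.$$

Then $u'<\Lambda-3/4$, and $u'\to\hat u$ locally uniformly as the $\eta_k$ tend to zero.

Near a given $x$, only those $k$ with $a_k(x)\le\Lambda(x)+1$ contribute, and their sections pass through $\pi^{-1}(x)$. At all other points over a small neighborhood of $x$ we have $G\ge\Lambda\circ\pi-1/4$. So, near $x$, the function $u'$ is the minimum of $w$ and the at most $\gamma$ branches of $G$ through $\pi^{-1}(x)$.

The member $w$ remains valid by perturbation. Where $G(\tilde x)=u'(\pi\tilde x)$, the ceiling term can be omitted, and the remaining $a_k$ are arbitrarily close to $\hat u$. For small parameters, their differentials therefore lie in their labels. At this point the labels all have the same convex fiber, determined by $\alpha(\tilde x)$. Hence $dG(\tilde x)$ lies in that fiber, and so in $\mathcal G$. ∎

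We now return to system (1) and prove the obstruction. We use standard properties of Euler and Chern classes [16].

**Theorem 2 (Obstruction Theorem).** *Let $K\subset\mathbb R^n\setminus\{0\}$ be a compact submanifold. Let $\Delta\subset K\times\mathbb R^n$ be an oriented plane bundle with $f_i(x)\in\Delta_x$ for all $i$ and all $x\in K$. If $r\geq1$ and $e(\Delta)^r\ne0$ in $H^{2r}(K;\mathbb R)$, then every CLF has order at least $r+1$ at some point of $K$.*

**Proof.** Regard $\Delta$ as a complex line bundle, and let $\Pi_x$ be the orthogonal projection onto $\Delta_x$. Passing to the limit in (2), every limiting gradient $p$ at $x\in K$ satisfies $\min_ip\cdot f_i(x)<0$. Hence $\Pi_xp\ne0$.

Suppose that the order is at most $r$ throughout $K$. For $h>0$, take a finite partition of unity $\{\rho_j\}$ on $K$ such that each support lies within distance $h$ of a differentiability point $z_j$. Define continuous sections

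$$s_l(x)=\sum_j\rho_j(x)\big(\Pi_x\nabla V(z_j)\big)^{\otimes l}\in\Delta_x^{\otimes l},\qquad l\in\mathbb N_r,$$

with tensor powers taken over $\mathbb C$. The bundle $\Delta\oplus\Delta^{\otimes2}\oplus\dots\oplus\Delta^{\otimes r}$ has Euler class $r!\,e(\Delta)^r\ne0$. So the $s_l$ have a common zero $x_h$.

The gradients are bounded near $K$. Along a sequence $h\to0$, the points $x_h$ therefore converge to some $x\in K$, and the measures $\sum_j\rho_j(x_h)\delta_{\nabla V(z_j)}$ converge weakly to a probability measure on the limiting gradients at $x$. Its image under $\Pi_x$ has distinct nonzero atoms $\zeta_1,\dots,\zeta_d\in\Delta_x\cong\mathbb C$, with $d\le r$. Their masses $m_j$ satisfy

$$\sum_{j=1}^dm_j\zeta_j^{\,l}=0,\qquad l\in\mathbb N_r.$$

The Vandermonde determinant forces every $m_j$ to vanish, a contradiction. ∎

**Remark 1.** The points $z_j$ can be taken from any dense set of differentiability points on which the gradient is locally bounded. For a PSCLF of [1], whose piecewise gradients extend continuously to the closures of the partition sets, take the union of those open sets. The conclusion then reads $|J(x)|\ge r+1$ for some $x\in K$.

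## 4. Applications

### 4.1 Switched Linear Systems

We look for CLFs of the form $V(x)=\|x\|^2e^{u(x/\|x\|)}$. For $\lambda>0$, apply Section 3 with

$$X=S^{n-1},\qquad f_i(x)=A_ix-(x^TA_ix)x,\qquad c_i(x)=2x^TA_ix+\lambda.\tag{6}$$

Then $du\in\mathcal G$ means exactly that $\min_i\nabla V(x)\cdot A_ix<-\lambda V(x)$.

Our starting point is the converse theorem of [2]. We include a short proof of the form we need.

**Lemma 3.** *For a stabilizable SLS and some $\lambda>0$, there is a finite valid family on $S^{n-1}$ with label $\mathcal G$.*

**Proof.** Transition matrices depend continuously on the switching signal in $L^1$. By compactness of the sphere, there are therefore finitely many piecewise constant signals $\sigma_j$ on intervals $[0,T_j]$ whose transition matrices satisfy $\min_j\|\Phi_j(T_j,0)x\|<\|x\|/2$ for $x\neq0$. Choose $\lambda>0$ with $e^{2\lambda T_j}\le4$ for all $j$, and put

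$$V_{j,t}(x)=e^{2\lambda(T_j-t)}\|\Phi_j(T_j,t)x\|^2,\qquad 0\le t\le T_j.$$

Since $\min_jV_{j,0}(x)<\|x\|^2$, a minimizing pair $(j,t)$ has $t<T_j$. Its right derivative in $t$ is nonnegative, which gives

$$\nabla V_{j,t}(x)\cdot A_{\sigma_j(t+)}x\le-2\lambda V_{j,t}(x).$$

Now discretize the functions $\log V_{j,t}$ on the sphere. ∎

The next lemma adapts Flanders' argument [14]. It says that if a generic combination has a large eigenspace, then on that eigenspace all velocities are, up to radial terms, confined to a small subspace. Write $A_\alpha=\sum_i\alpha_iA_i$.

**Lemma 4.** *For each subspace $N\subset\mathbb R^n$ there is an $\alpha$ with positive entries having the following property. Whenever $\mu\in\mathbb R$ and $N_\mu=N\cap\ker(A_\alpha-\mu I)\neq\{0\}$, there are real numbers $\mu_i$ such that*

$$(A_i-\mu_iI)N_\mu\subset(A_\alpha-\mu I)N,\qquad i\in\mathcal Q.$$

**Proof.** For each $d\ge1$, the set of pairs $(\alpha,\mu)$ with $\dim N_\mu=d$ is semialgebraic and has finite fibers over $\alpha$. By cell decomposition [17], over some nonempty open set of positive $\alpha$, each of these sets is a finite union of graphs of $C^1$ functions $\mu(\alpha)$. Fix $\alpha$ in this open set.

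Along each graph, $T(\alpha)=(A_\alpha-\mu(\alpha)I)|_N$ has constant rank. Any $x\in N_\mu$ thus extends locally to a $C^1$ solution of $T(\alpha)x(\alpha)=0$ in $N$. Differentiating in $\alpha_i$ gives

$$\big(A_i-(\partial_i\mu)I\big)x=-T(\alpha)\,\partial_ix\in T(\alpha)N.\qquad∎$$

Let $X_0\subset S^{n-1}$ be the common zero set of the fields $f_i$ in (6).

**Lemma 5.** *There are $\gamma<\sqrt{2n}+3/2$ selections on $S^{n-1}$ with no common zero outside $X_0$.*

**Proof.** For a subspace $N$, let $\gamma(N)\le M$ be the least number of selections on $S^{n-1}$ with no common zero on $(N\cap S^{n-1})\setminus X_0$. Take $\alpha$ from Lemma 4.

On $N\cap S^{n-1}$, the selection with constant weights $\alpha$ vanishes exactly on the unit spheres of the $N_\mu$. These are finitely many disjoint compact sets, so selections chosen separately for them can be combined by cutoff functions. Hence

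$$\gamma(N)\le1+\max_\mu\gamma(N_\mu),\tag{7}$$

where an empty maximum is zero. We also claim that

$$\gamma(N_\mu)\le\dim N-\dim N_\mu+1.\tag{8}$$

The space $R=(A_\alpha-\mu I)N$ has dimension $r=\dim N-\dim N_\mu$. Choose $p_0,\dots,p_r$ whose nonnegative combinations fill $R$, and define the selections

$$g_l=\sum_i\phi(p_l^Tf_i)\,f_i,\qquad l=0,\dots,r.$$

Let $x\in N_\mu$ be a unit vector with $f_i(x)\ne0$ for some $i$. By Lemma 4, $f_i(x)$ is the projection onto $x^\perp$ of some $v\in R$. Then $v^Tf_i(x)=\|f_i(x)\|^2>0$, so $p_l^Tf_i(x)>0$ for some $l$. It follows that $p_l^Tg_l(x)>0$, which proves (8).

We now show by induction on $k\ge1$ that

$$\gamma(N)\ge k\quad\Longrightarrow\quad\dim N\ge1+\tfrac12(k-1)(k-2).$$

For $k\le2$, this says only that $N\ne\{0\}$. For $k\ge3$, (7) gives a $\mu$ with $\gamma(N_\mu)\ge k-1$. By (8) and the induction hypothesis,

$$\dim N\ge\dim N_\mu+k-2\ge1+\tfrac12(k-2)(k-3)+(k-2),$$

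as required. If $\gamma=\gamma(\mathbb R^n)\geq1$, this gives $(\gamma-\tfrac32)^2\le2n-\tfrac74$, and the lemma follows. ∎

**Theorem 3 (Linear Corner Theorem).**

*(i) Every stabilizable SLS in $\mathbb R^n$ has a PMCLF $V=\min_{j\in\mathbb N_m}V_j$ with $m<\sqrt{2n}+5/2$. Each $V_j$ is positive definite, positively homogeneous of degree two, and smooth away from the origin. For some $\lambda>0$,*

$$\min_i\nabla V_j(x)\cdot A_ix<-\lambda V(x)\quad\text{whenever }x\ne0\text{ and }V_j(x)=V(x).\tag{9}$$

*(ii) For every $n$, there is a stabilizable SLS in $\mathbb R^n$ all of whose CLFs have order greater than $\sqrt{2n}-5/2$.*

*In particular, $|\kappa_{\rm lin}(n)-\sqrt{2n}|<5/2$.*

**Proof.** (i) Take the family of Lemma 3. At a point of $X_0$, membership in $\mathcal G$ does not depend on the covector, and an active differential belongs to $\mathcal G$. Thus $\Sigma\cap X_0=\emptyset$.

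Theorem 1 and Lemma 5 give smooth functions $u'_1,\dots,u'_m$ on the sphere, with $m\le\gamma+1$. The functions $V_j(x)=\|x\|^2e^{u_j'(x/\|x\|)}$ are $C^1$ on $\mathbb R^n$ and satisfy (9). Hence (2) holds with $W=\lambda V$.

(ii) Let $k$ be the largest integer with $k(k+1)/2\le n$. Then $k-1>\sqrt{2n}-5/2$. Every CLF has order at least one, so we may assume that $k\ge3$.

Write the state as $(S,y)$, where $S$ is a skew-symmetric $k\times k$ matrix and $y\in\mathbb R^{n-k(k-1)/2}\supset\mathbb R^k$. Take the steering subsystems together with

$$\dot S=0,\qquad\dot y=\pm Se_j,\qquad j\in\mathbb N_k.$$

This SLS is stabilizable by the criterion of Section 2. Consider

$$K=\{(v_1v_2^T-v_2v_1^T,\,0):\ v_1,v_2\in\mathbb R^k\text{ orthonormal}\},$$

which is the manifold of oriented planes in $\mathbb R^k$. On $K$ the steering subsystems vanish, and the other velocities lie in the tautological plane $\Delta=\{0\}\times\operatorname{span}(v_1,v_2)$.

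The map $(v_1,v_2)\mapsto[v_1+\mathrm iv_2]$ identifies $K$ with the smooth quadric $\sum_j\zeta_j^2=0$ in $\mathbb{CP}^{k-1}$. Taking real parts identifies the tautological complex line bundle with $\Delta$. So $e(\Delta)$ is the hyperplane class up to sign. The quadric has complex dimension $k-2$ and degree two, so $e(\Delta)^{k-2}\ne0$. By Theorem 2, every CLF has order at least $k-1$. ∎

**Remark 2.** The reduction costs nothing in decay rate. Starting from any finite minimum of positive definite quadratic forms satisfying (9), it keeps the same $\lambda$ and changes $V$ by a factor arbitrarily close to one. By Example 2, the new pieces cannot in general be even.

**Remark 3.** The worst case requires degenerate matrices. Suppose that some convex combination of the $A_i$ has only finitely many real eigenlines. After adding small constants to the members in Lemma 3, only one member is active at each unit eigenvector. Theorem 1 then applies with $\gamma=1$.

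### 4.2 Switched Nonlinear Systems

Here we take $X=\mathbb R^n\setminus\{0\}$ and $c_i=0$. We use Rifford's theorem [4], applied to the convexified system. It provides, for a stabilizable system (1), a continuous, positive definite, proper function $V_0$ that is locally semiconcave on $X$ with linear modulus. Moreover, for some continuous positive definite $W_0$, every proximal subgradient $p$ of $V_0$ at $x\neq0$ satisfies $\min_ip\cdot f_i(x)\le-W_0(x)$.

**Theorem 4 (Nonlinear Corner Theorem).**

*(i) Every stabilizable system (1) with smooth subsystems has a CLF that, near each nonzero state, is the minimum of at most $\lfloor n/2\rfloor+4$ smooth functions.*

*(ii) For every $n$, there is such a system all of whose CLFs have order at least $\lfloor n/2\rfloor$.*

*In particular, $\lfloor n/2\rfloor\le\kappa_{\rm nl}(n)\le\lfloor n/2\rfloor+4$.*

**Proof.** (i) *The initial family.* Let $\mathcal T\subset T^*X$ be the closure of the set of proximal subgradients of $V_0$. It is contained in $\mathcal G$. Proximal subgradients exist at a dense set of points and are locally bounded, so $\mathcal T$ has nonempty fibers and is compact over compact sets.

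Cover $X$ by compact balls $Q_l$ inside a locally finite collection of open balls $B_l$ with closures in $X$. By semiconcavity, there are constants $C_l$ such that

$$V_0(z)+p\cdot(x-z)+C_l\|x-z\|^2\ge V_0(x)+\|x-z\|^2$$

for $(z,p)\in\mathcal T$, $z\in Q_l$ and $x\in B_l$. Extend these paraboloids as in (4), with a ceiling $\Lambda>V_0+2$. Their envelope is $V_0$, and each is active only at its own point $z$. Discretizing for each $l$ gives a valid family of confined members with label $\mathcal G$ and $|u-V_0|<V_0/4$.

*The selection.* Since $\mathcal G$ has nonempty fibers, the vectors $f_i(x)$ have rank at least one on $X$.

First consider the open set where the rank is at least two. Put $\gamma_0=\lfloor n/2\rfloor+1$. The tuples $(x,\alpha^1,\dots,\alpha^{\gamma_0})$ such that $\sum_i\alpha_i^sf_i(x)=0$ for every $s$ lie locally in a submanifold of codimension $2\gamma_0>n$. Their projection to the space of weights has measure zero. So some $\gamma_0$ selections with constant positive weights have no common zero on this set.

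The points of rank one lie in the open set $U$ where the largest eigenvalue of $\sum_if_if_i^T$ is simple. Let $\tilde U\to U$ be the double cover consisting of the pairs $(x,\omega)$ with $\omega$ a corresponding unit eigenvector. On $\tilde U$, use the weights

$$\alpha_i(x,\omega)=\phi(\omega^Tf_i(x)).$$

Since $\sum_i(\omega^Tf_i(x))^2>0$, at least one of the two signs of $\omega$ gives $\omega^T\sum_i\alpha_if_i(x)>0$.

Together these form a $(\gamma_0+2)$-valued selection that is nonzero over all of $X$. Apply Theorem 1 with $\epsilon=V_0/4$, and set $V=u'$ on $X$ and $V(0)=0$. Then $V_0/2\le V\le3V_0/2$, and $V$ is locally the minimum of at most $\gamma_0+3$ smooth functions on $X$. Near each point of $X$, the quantity $\min_iDV(x;f_i(x))$ is bounded above by a negative constant. A partition of unity therefore supplies $W$.

(ii) We may assume that $n\ge4$. Put $r=\lfloor n/2\rfloor-1$.

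*The plane field.* The manifold $K=(S^2)^r$ embeds in $\mathbb R^{2r+1}$. Indeed, a closed orientable hypersurface $H\subset\mathbb R^d$ has a tubular neighborhood $H\times\mathbb R^3$ in $\mathbb R^{d+2}$, which contains $H\times S^2$. We can thus place $K$ in the hyperplane $x_n=1$.

Multiplication of binary linear forms gives a map $K=(\mathbb{CP}^1)^r\to\mathbb{CP}^r$. Let $\Delta$ be the pullback of the tautological line bundle, so that $\Delta_x\subset\mathbb C^{r+1}\subset\mathbb R^n$. Up to sign, $e(\Delta)$ is the sum of the generators $h_j$ of the second cohomology of the factors. Hence $e(\Delta)^r=\pm r!\,h_1\cdots h_r\ne0$.

Extend $\Delta$ to a tubular neighborhood of $K$ that avoids the origin. Put $F_j(x)=\chi(x)\Pi_xe_j$ for $j\in\mathbb N_n$, where $\chi$ is a cutoff function supported in this neighborhood and equal to $1$ near $K$.

*Making the system stabilizable.* Where $F_j\ne0$, the equations

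$$\psi=F_j\psi=\dots=F_j^n\psi=0$$

are $n+1$ independent conditions on the $n$-jet of a function $\psi$, as one sees in a flow box. By Thom's jet transversality theorem [18], there is a $\psi$ arbitrarily close to $x_n-1$ such that, for every $j$, they have no solution with $F_j\ne0$. Move $K$ slightly in the $x_n$ direction to a copy $K'\subset\{\psi=0\}$ on which $\chi=1$. By homotopy invariance, $e(\Delta|_{K'})^r\ne0$.

Let $\tau\ge0$ be smooth and vanish exactly on $K'\cup\{0\}$. Take the subsystems $F_j$ and $\pm\tau e_j$, for $j\in\mathbb N_n$.

At each point of $K'$ some $F_j$ is nonzero, and its trajectory leaves $\{\psi=0\}$. The complement of $K'\cup\{0\}$ is connected, because $K'$ has codimension at least two. In this complement, the fields $\pm\tau e_j$ join any two points by a finite path parallel to the axes. Near the origin, they steer the coordinates to zero one at a time without increasing the norm. The system is therefore stabilizable.

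On $K'$ all velocities lie in $\Delta$. By Theorem 2, every CLF has order at least $r+1=\lfloor n/2\rfloor$. ∎

## 5. Conclusion

For stabilizable switched systems with finitely many smooth subsystems, the worst corner that a CLF must have is of order $n/2+O(1)$ in general and $\sqrt{2n}+O(1)$ in the linear case. The linear bound is attained by homogeneous pointwise minimum CLFs, which belong to the class for which [1] analyzes sliding motions, although the pieces cannot always be chosen even. Our proofs establish existence and do not bound the higher derivatives of the pieces. The exact additive constants remain open, as does the efficient computation of CLFs with so few pieces.
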